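# Learning from signs: exact minimax exponents for intrinsic noise estimation in chaotic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement errors are a basic obstacle to learning how the intrinsic noise of a dynamical system depends on its state. The recent Trine method uses the signs of the noise realizations for this purpose, and its supporting theory credits them with a bounded reduction in mean square error. We ask whether signs can also change the rate at which the system is learned. They can when the deterministic dynamics are expanding. We consider an unknown circle map of slope at least $b$, driven by Gaussian noise with an unknown state-dependent profile and observed with Gaussian errors. Derivatives of order $r$ may grow like $p^{r^2/2}$, where $1<p<b$. From $N$ noisy states alone, the minimax risk decays more slowly than every power of $N$. With the signs it is at most $N^{-\log b/(2\log(bp))+o(1)}$, and this exponent is exact for integer $b$. Analytic systems are learned at a nearly parametric rate. These rates hold at every measurement noise level, even if each sign is independently wrong with probability 0.49. The polynomial gain disappears if the signs are computed from the noisy states, or if the map is a rotation.

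**Keywords:** intrinsic noise | errors in variables | expanding maps | hidden Markov models | minimax rates

## Introduction

Many biological and ecological systems fluctuate with an intensity that depends on their current state. Recovering this dependence is difficult when the state is itself measured with error, because the error blurs the argument of the unknown function. For Gaussian errors, the classical rates over classes of finite smoothness are logarithmic [2].

The same difficulty appears for hidden Markov chains. Lacour [3] estimates the transition density by deconvolving pairs of consecutive observations. Under Gaussian errors, her rates are polynomial only when the hidden densities have Fourier transforms with Gaussian decay. Comte, Lacour and Rozenholc [4] use deconvolution to estimate the drift and variance functions. Gassiat, Le Corff and Lehéricy [5] obtain identifiability and consistency when the error law is unknown. A separate literature uses chaos to remove observational noise from deterministic orbits [6, 7]. Gaussian intrinsic noise obstructs that approach, since it erases fine detail of the state at every step.

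Pillonetto, Giaretta and Bisiacco [1] brought a different object into the problem: the signs of the intrinsic noise. Their Trine algorithm estimates the signs and builds them into a kernel. Their Proposition 1 treats exact signs in an autoregressive surrogate. There, the signs multiply the mean square error of the best linear estimator of the noise realizations by a factor in $(1-\beta^2,1]$, where $\beta=\sqrt{2/\pi}$ for Gaussian noise. This leaves open what the signs are worth for the final target, the noise profile.

We show that they can change a subpolynomial minimax rate into a polynomial one. A Gaussian density conditioned on its sign has a jump. The jump lets fine detail of the state survive a transition, and an expanding map magnifies that detail until it is visible through the measurement error. We determine the resulting exponent with both the map and the profile unknown, and show that neither the signs nor the expansion can be dropped.

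## Intrinsic noise estimation with signs

**State-space model.** The state is a phase in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and

$$x_{k+1}=f(x_k)+g(x_k)w_k,\qquad y_k=x_k+e_k \pmod{2\pi},\qquad k=1,\dots,N. \tag{1}$$

The initial state is uniform, $w_k\sim\mathcal N(0,1)$ and $e_k\sim\mathcal N(0,\sigma^2)$, all independently. A *sign reading* $s_k$ equals $\operatorname{sign}(w_k)$, flipped independently with probability $\alpha$. The values $\sigma>0$ and $\alpha\in[0,1/2)$ are known. On their own, the readings are fair coin tosses under every model.

**Model class and risk.** We view $g$ as a $2\pi$-periodic function and $f$ as a lift, so that $f(x+2\pi)=f(x)+2\pi D$ for an integer $D$. Fix $1<p<b\le R$. The class $\Theta=\Theta(b,p,R)$ consists of the pairs $\theta=(f,g)$ with

$$f'\ge b,\qquad g\ge 1/R,\qquad \|f^{(r+1)}\|_\infty,\ \|g^{(r)}\|_\infty\le R\,p^{r^2/2}\quad(r\ge0). \tag{2}$$

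Every analytic or Gevrey function satisfies such derivative bounds for a suitable $R$. The loss is

$$\delta(\theta,\tilde\theta)=\sup_x\operatorname{dist}_{\mathbb T}\big(f(x),\tilde f(x)\big)+\|g-\tilde g\|_\infty .$$

Let $\mathcal R_N$ be the minimax expected loss over $\Theta$ for estimators based on $(y_k)_{k\le N}$. Let $\mathcal R_N^{\rm s}$ be the same quantity for estimators based on $(y_k,s_k)_{k\le N}$.

**The estimator.** For $m\ge0$, $\mathbf d=(d_0,\dots,d_m)\in\mathbb Z^{m+1}$ and $d\in\mathbb Z$, define the stationary moments

$$M_{\mathbf d}(\theta)=\mathbb E\big[s_0\cdots s_{m-1}\,e^{i(d_0y_0+\dots+d_my_m)}\big],\qquad M^\circ_d(\theta)=\mathbb E\,e^{i(dy_0+y_1)} .$$

We measure moment vectors with the norm

$$|M|=\sum_{m\ge0}\ \sum_{\mathbf d\in\mathbb Z^{m+1}}4^{-\sum_k(1+|d_k|)}|M_{\mathbf d}|+\sum_d4^{-1-|d|}|M_d^\circ| .$$

The estimator has two steps.

1. Form $\hat M$ by averaging over all windows in the record. Set $\hat M_{\mathbf d}=0$ when $m\ge N/2$.
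2. Choose $\hat\theta\in\Theta$ that minimizes $|\hat M-M(\theta)|$ to within $N^{-1/2}$.

The choice can be made measurably, from a countable set whose moment vectors are dense. Without signs, we keep only $M^\circ$ and the terms with $m=0$, and write $|\cdot|_0$ for the resulting seminorm.

The following heuristic explains why long windows help. As $j\to\infty$,

$$\mathbb E\,e^{ijgw}=e^{-j^2g^2/2},\qquad\text{whereas}\qquad \mathbb E\big[\operatorname{sign}(w)e^{ijgw}\big]\sim\frac{i\beta}{jg}.$$

For $f(x)=bx$, frequency $bj$ of the present state can therefore be read from frequency $j$ of the next state, at a cost of order $j$. Reaching frequency $b^m$ in $m$ steps costs roughly $b^{m^2/2}$, while direct deconvolution costs $\exp(\sigma^2b^{2m}/2)$. The main difficulty is that each of the $m$ steps passes through the unknown functions $f$ and $g$.

## Results

### Expanding maps

**Theorem 1.** *Let $b\ge2$ be an integer and let $1<p<b\le R$. For every $\sigma>0$ and $\alpha\in[0,1/2)$, as $N\to\infty$,*

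$$\mathcal R_N=\exp\Big(-(1+o(1))\frac{(\log\log N)^2}{8\log p}\Big),\qquad \mathcal R^{\rm s}_N=N^{-\frac{\log b}{2\log(bp)}+o(1)} .$$

*The estimators above attain the upper bounds, which hold for every real $b>p$. The lower bounds hold even if $f(x)=bx$ is known.*

The exponent weighs the expansion rate $\log b$ against the roughness $\log p$. For $b=2$ and $p=\sqrt2$, the rate with signs is $N^{-1/3+o(1)}$. The exponent involves neither $\sigma$ nor $\alpha$.

The source of the signs matters more than their accuracy. Independently corrupted readings that are right 51% of the time give the polynomial rate. Signs computed from the $y_k$, as in the first stage of Trine, are functions of the data. Any procedure that uses them is subject to the lower bound on $\mathcal R_N$, however often they are right.

### Analytic and Gevrey systems

**Corollary 2.** *Replace $R\,p^{r^2/2}$ in (2) by $R^{r+1}(r!)^a$, where $a\ge1$ and $1<b\le R$. With signs, the minimax risk is at most $N^{-1/2+o(1)}$. Without signs, and for integer $b$, it is at least $\exp(-C(\log N)^{1/(2a)})$ for large $N$.*

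The case $a=1$ covers analytic functions, including those in the reproducing kernel Hilbert space of a periodic Gaussian kernel. For these systems, one unreliable bit per step gives the rate of a regular parametric problem, up to a factor $N^{o(1)}$.

### Rotations

**Proposition 3.** *Let $f(x)=x+\Omega$ be known, and let $g$ range over the profiles allowed by (2), with $p>1$ and $R\ge2$. Even with exact signs, the minimax risk is at least*

$$\exp\Big(-(1+o(1))\frac{(\log\log N)^2}{2\log p}\Big).$$

Thus the jump in the conditional density does not by itself give a polynomial rate.

### Comparison with other approaches

The bound on $\mathcal R_N$ applies to every method based on noisy states alone, including the circle versions of the deconvolution estimators in [3, 4] and of Trine.

The oracle of [1] observes $g(x_k)w_k$, so it has the information needed for the fast rate. However, it then regresses $|g(x_k)w_k|/\beta$ on $y_k$. In model (1), that regression function is $\mathbb E[g(x_k)\mid y_k]$, which differs from $g$ unless $g$ is constant. Our estimator instead combines signs at consecutive times.

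The proof borrows several ideas. Indexing moments by words is familiar from observable-operator models [8]. The gain of regularity along inverse branches of an expanding map goes back to Ruelle [9]. Its exchange against derivatives, in classes such as (2), is explained by Jézéquel [10, Remark 15]. The passage from a linear estimate with loss to a nonlinear Hölder estimate follows the principle of Stefanov and Uhlmann [11]. We prove the versions needed here.

## Conclusions

The signs of the intrinsic noise carry no information about the model on their own. Together with noisy states of an expanding system, they change the minimax rate from subpolynomial to polynomial, with an exponent set by expansion and smoothness.

The result has limits. It concerns uniformly expanding circle maps, so it does not cover the Ricker map or the differential equations studied in [1]. The rate with signs for $p\ge b$, and for finite smoothness, remains open. The statements are asymptotic, and we make no claim that the estimator is computationally efficient.

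## Appendix

Constants $C,c>0$ may depend on $b,p,R,\sigma,\alpha$ and on fixed auxiliary indices, but not on $N$ or on the models in $\Theta$. Write $\omega_d(x)=e^{idx}$. Let $\varphi$ be the standard normal density, $\varphi_v(u)=\varphi(u/v)/v$, and $\Phi_v(x)=\sum_{n}\varphi_v(x+2\pi n)$. For real $x$ and $t$,

$$|\Phi_v(x+it)|\le e^{t^2/(2v^2)}\,\Phi_v(x). \tag{3}$$

### Regular functions and norms

Call a function *regular* if, for every $p_1>p$, it satisfies $\|\psi^{(r)}\|_\infty\le Cp_1^{r^2/2}$ for all $r\ge0$, uniformly over the models. If it is also $2\pi$-periodic, optimizing over $r$ gives

$$|\hat\psi(j)|\le C\exp\Big(-\frac{\log^2|j|}{2\log p_1}\Big),\qquad j\ne0. \tag{4}$$

Factors $C^r$ and powers of $r!$ can be absorbed by increasing $p_1$. Since $\sum n_i^2\le(\sum n_i)^2$, the Leibniz and Faà di Bruno formulas show that the following are regular:

- derivatives and products of regular functions;
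- $\psi\circ h$, if $\psi$ and $h'$ are regular;
- $H(\psi_1,\psi_2)$, if $\psi_1',\psi_2'$ are regular and the derivatives of $H$ of order $r$ are bounded by $C^{r+1}r!$ on the range.

The last item includes reciprocals of regular functions bounded away from zero.

For $h=f^{-1}$ and $v=1/f'$, we have $h^{(r+1)}\circ f=(v\partial)^rv$. This is a sum of $r!$ monomials $v^{(n_0)}\cdots v^{(n_r)}$ with $\sum n_i=r$. Hence $h'$ is regular.

Fix $q$ with $\max(p,\sqrt b)<q<b$, and put $\lambda=b/q\in(1,q)$. For $t>0$ and functions of period $2\pi$ or $2\pi D$, define

$$\|\psi\|_t=\sum_{r\ge0}t^rq^{-r^2/2}\|\psi^{(r)}\|_\infty,\qquad \|U\|_t^*=\sup_{\|\psi\|_t\le1}|U(\psi)| .$$

Regular functions are bounded in each $\|\cdot\|_t$, and the dual norms decrease as $t$ increases. A function acts as a functional by integration over a period. We write $\bar\psi$ for the mean of $\psi$, and $I\psi$ for the zero-mean primitive of $\psi-\bar\psi$.

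**Lemma 4.**

*(a) $\|\psi\chi\|_t\le C\|\psi\|_t\|\chi\|_t$.*

*(b) $\|\psi'\|_t\le C\|\psi\|_{tq}$ and $\|I\psi\|_{tq}\le C\|\psi\|_t$.*

*(c) If $h'$ is regular and $|h'|\le a$, then $\|\psi\circ h\|_t\le C\|\psi\|_{at}$.*

*(d) For $t<t'$ and $\tau>0$, there is a finite set of Fourier modes $\omega$ such that, for every $U$,*

$$\|U\|_{t'}^*\le\tau\|U\|_t^*+C_\tau\max_\omega|U(\omega)|.$$

**Proof.** (a) By the Leibniz formula, it suffices to bound $\binom{k+n}{k}q^{-kn}$. For $1\le k\le n$, this is at most $(2nq^{-n})^k$, which is at most one for all large $n$.

(b) Shift the index of summation.

(c) Fix $p_1\in(p,q)$, so that $|h^{(j+1)}|\le aC^jp_1^{j^2/2}$ for $j\ge0$. With $n=r-k$,

$$(\psi\circ h)^{(r)}=\sum_{k=1}^r\frac{r!}{k!}\,\psi^{(k)}(h)\sum_{n_1+\dots+n_k=n}\ \prod_{i=1}^k\frac{h^{(n_i+1)}}{(n_i+1)!}.$$

Both $r!/k!$ and the number of tuples are at most $r^n$. Therefore

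$$\|\psi\circ h\|_t\le\sum_{k\ge0}(at)^kq^{-k^2/2}\|\psi^{(k)}\|_\infty\sum_{n\ge0}\big(Ct(k+n)^2q^{-k}\big)^n(p_1/q)^{n^2/2}.$$

The inner sum is bounded uniformly in $k$, because $(k+n)^2q^{-k}\le C(1+n)^2$.

(d) Let $\psi_L$ be the $L$th Fejér mean. Then $\|(\psi-\psi_L)^{(r)}\|_\infty$ is at most $2\|\psi^{(r)}\|_\infty$, and also at most $\epsilon_L\|\psi^{(r+1)}\|_\infty$, where $\epsilon_L\to0$. Using the first bound for $r>r_0$ and the second for $r\le r_0$ gives

$$\|\psi-\psi_L\|_t\le\big(2(t/t')^{r_0}+C_{r_0}\epsilon_L\big)\|\psi\|_{t'}.$$

Choose $r_0$ and then $L$. ∎

### Derivation of the upper bounds

#### Stage 1: Moment estimation and the rate without signs

The transition density $P(x,x')=\Phi_{g(x)}(x'-f(x))$ lies between two positive constants. The chain therefore forgets its initial state at a uniform geometric rate. Its stationary density $\rho$ is a mixture of the functions $P(x,\cdot)$, so it is regular and bounded below.

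Subtract the stationary mean from each summand of $\hat M_{\mathbf d}$. For two windows starting $n>m$ steps apart, the mixed second moment of the centered summands is $O(e^{-c(n-m)})$. Thus

$$\mathbb E|\hat M_{\mathbf d}-M_{\mathbf d}|\le C\sqrt{(m+1)/N}.$$

This bound is trivial for $m\ge N/2$, and the same argument applies to $M^\circ$. The weights with a given $m$ sum to $(5/12)^{m+1}$. By the triangle inequality,

$$\mathbb E\,|M(\hat\theta)-M(\theta)|\le CN^{-1/2}. \tag{5}$$

The estimator without signs satisfies (5) with $|\cdot|_0$.

Put $\rho^\circ=\rho\,e^{if-g^2/2}$. Then

$$M_d=e^{-\sigma^2d^2/2}\int\rho\,\omega_d,\qquad M_d^\circ=e^{-\sigma^2(d^2+1)/2}\int\rho^\circ\omega_d . \tag{6}$$

Both $\rho$ and $\rho^\circ$ are regular and bounded away from zero. Their ratio determines $g$, and $f$ modulo $2\pi$, in a Lipschitz manner. Using (6) for frequencies up to $J\ge2$, and (4) beyond, gives for every $p_1>p$

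$$\delta(\theta,\tilde\theta)\le Ce^{CJ^2}|M(\theta)-M(\tilde\theta)|_0+C\exp\Big(-\frac{\log^2J}{2\log p_1}\Big). \tag{7}$$

Take $J=c\sqrt{\log N}$ with $c$ small, apply (5), and let $p_1\downarrow p$. This proves the upper bound on $\mathcal R_N$.

#### Stage 2: Reading fine detail one step later

Fix $\theta$. Put $h=f^{-1}$ and $\gamma=g\circ h$, so that $\gamma$ has period $2\pi D$. For $2\pi$-periodic $\chi$, define

$$K_n\chi(z)=\int\operatorname{sign}(w)\,\varphi^{(n)}(w)\,\chi\big(z+\gamma(z)w\big)\,dw,\qquad S\chi=(K_0\chi)\circ f .$$

Thus $S\chi(x)=\mathbb E[\operatorname{sign}(w_k)\chi(x_{k+1})\mid x_k=x]$.

**Lemma 5.** *We have*

$$K_0\chi'=-\frac\beta\gamma\,\chi+T_1\chi,\qquad -K_1\chi'=\frac\beta{\gamma^2}\,I\chi+T_2\chi,$$

*where $\|T_1\chi\|_{tq^2}+\|T_2\chi\|_{tq^3}\le C\|\chi\|_t$.*

**Proof.** Cauchy estimates in a complex neighborhood of $[1/R,R]$ give

$$\big\|\gamma^{-1}\varphi^{(n)}(u/\gamma)\big\|_t\le Ce^{-cu^2},\qquad u\in\mathbb R. \tag{8}$$

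Substitute $u=\gamma w$. Translation invariance and Lemma 4(a) then show that $K_n$ is bounded in every $\|\cdot\|_t$. Integration by parts on each half-line gives

$$\gamma K_n\chi'=-2\varphi^{(n)}(0)\chi-K_{n+1}\chi. \tag{9}$$

Write $\chi=\bar\chi+(I\chi)'$. Since $K_n1$ is constant, (9) yields $\|K_n\chi\|_{tq}\le C\|\chi\|_t$. For odd $n$ we have $\varphi^{(n)}(0)=0$, so (9) improves this to $\|K_n\chi\|_{tq^2}\le C\|\chi\|_t$.

Finally, $2\varphi(0)=\beta$, $2\varphi''(0)=-\beta$ and $K_21=0$. Applying (9) with $n=0,1,2$ gives $T_1\chi=-K_1\chi/\gamma$ and $T_2\chi=-K_3I\chi/\gamma^2$. ∎

The next lemma replaces a test function of the present state by smoother test functions of the present and next states.

**Lemma 6.** *Every $2\pi$-periodic $\psi$ with $\|\psi\|_1\le1$ can be written as*

$$\psi=\sum_{d=0}^{D-1}\omega_d\,S\chi_d+\psi_*,$$

*with $2\pi$-periodic functions satisfying $\|\chi_d\|_\lambda+\|\psi_*\|_\lambda\le C$.*

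**Proof.** The $D$ nodes $e^{ih(z+2\pi l)}$, $0\le l<D$, have angular separation at least $2\pi/R$. Hence the inverse of their Vandermonde matrix has regular entries. For $\Psi$ of period $2\pi D$, Lagrange interpolation gives functions $\xi_d$ with

$$\sum_{d<D}e^{idh}\xi_d=-\gamma\Psi/\beta,\qquad\|\xi_d\|_t\le C\|\Psi\|_t .$$

The $\xi_d$ have period $2\pi$, because shifting $z$ by $2\pi$ only permutes the interpolation data. By Lemma 5,

$$\Psi=\sum_{d<D}e^{idh}K_0\xi_d'+\Psi_1,\qquad\|\Psi_1\|_{tq^2}\le C\|\Psi\|_t .$$

Start from $\Psi=\psi\circ h$, for which $\|\Psi\|_b\le C$ by Lemma 4(c). Repeat the construction on successive remainders, for a total of $n$ steps with $bq^{2n}\ge R\lambda$. Let $\chi_d$ be the sum of the resulting $\xi_d'$, and put $\psi_*=\Psi_n\circ f$. Lemma 4(b) bounds $\|\chi_d\|_{b/q}$, and Lemma 4(c) bounds $\|\psi_*\|_\lambda$. ∎

#### Stage 3: Stability of the signed moments

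**Proposition 7.** *Let $\kappa_*=\log b/\log(bp)$, which exceeds $1/2$. For every $\kappa\in(1/2,\kappa_*)$ and all $\theta,\tilde\theta\in\Theta$,*

$$\delta(\theta,\tilde\theta)\le C\,|M(\theta)-M(\tilde\theta)|^\kappa .$$

Together with (5) and Jensen's inequality, this proves the upper bound on $\mathcal R_N^{\rm s}$. It also proves the upper bound in Corollary 2, with the estimator restricted to that class. Indeed, for every $p\in(1,b)$, the class lies in some $\Theta(b,p,R')$.

**Proof.** Write $\eta=|M(\theta)-M(\tilde\theta)|$, $\delta=\delta(\theta,\tilde\theta)$ and $E=\eta+\delta^2$. Since $\delta$ is bounded, we may assume that $\eta$ is small. By (7), $\delta$ is then small too. The two maps therefore have the same degree, and we choose lifts with $|f-\tilde f|\le\delta$.

A tilde marks objects of the second model. A dot marks differences, as in $\dot f=f-\tilde f$. Put

$$W_t=\|\dot\rho\|_t^*+\|\dot f\|_t^*+\|\dot g\|_t^* .$$

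The main task is to show that $W_{q^2}\le CE$.

*Step 1: The effect of one transition.* On the circle of length $2\pi D$, define

$$F=\frac{\beta\,\dot f\circ h}{\gamma},\qquad G=\frac{\beta\,\dot g\circ h}{\gamma^2},\qquad B=I^2G,\qquad A=-F-B',$$

and put $Y_t=\|A\|_t^*+\|B\|_t^*+|\bar G|$. Since $F=-A-B'$ and $G=B''+\bar G$,

$$\|F\|^*_{tq}+\|G\|^*_{tq^2}\le CY_t . \tag{10}$$

For $2\pi$-periodic $\mu$ and $\chi$, and $\nu=(\mu\circ h)h'$, we claim that

$$\int\mu\,(S-\tilde S)\chi=\int(A\nu+B\nu')\chi+O\big(\|\mu\|_{q^3}\|\chi\|_1(Y_q+\delta^2)\big). \tag{11}$$

Taylor's formula gives

$$(S-\tilde S)\chi=\dot f\,(K_0\chi')\circ f-\dot g\,(K_1\chi')\circ f+O(\delta^2\|\chi''\|_\infty).$$

Change variables to $z=f(x)$ and apply Lemma 5. By (10) with $t=q$, the terms containing $T_1$ and $T_2$ belong to the error in (11). The remaining part is $\int\nu(-F\chi+G\,I\chi)$. Two integrations by parts give

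$$\int G\nu\,I\chi=\int(-B'\nu+B\nu')\chi+\int B(\nu''I\chi-2\bar\chi\nu')+\bar G\int\nu\,I\chi .$$

The last two terms also belong to the error, by Lemma 4(a,b). This proves (11).

*Step 2: All sign histories at once.* For a word $v=(d_0,\dots,d_{m-1})$ with letters in $\{0,\dots,2D-1\}$, define $\mu_v$ under the stationary law by

$$\int\mu_v\psi=\mathbb E\Big[\psi(x_m)\prod_{k<m}\omega_{d_k}(x_k)\operatorname{sign}(w_k)\Big].$$

Then $\mu_\emptyset=\rho$ and $\int\mu_{vd}\chi=\int\mu_v\omega_dS\chi$. Explicitly, with $\nu=((\mu_v\omega_d)\circ h)h'$,

$$\mu_{vd}(z)=\sum_{l<D}\int\operatorname{sign}(u)\,\nu(z+2\pi l-u)\,\varphi_{\gamma(z+2\pi l-u)}(u)\,du .$$

By (8), $\|\mu_{vd}\|_{q^3}\le C\|\mu_v\|_{q^3}$, and the same holds in the second model. Moreover,

$$M_{(v,j)}=(1-2\alpha)^m\,e^{-\sigma^2(j^2+\sum_kd_k^2)/2}\int\mu_v\omega_j .$$

Hence there is $C_0\ge1$ such that, for every word of length $m$ and every $j$,

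$$\|\tilde\mu_v\|_{q^3}\le C_0^{m+1},\qquad\Big|\int\dot\mu_v\omega_j\Big|\le C_jC_0^m\eta . \tag{12}$$

Put $X=\sup_vC_0^{-|v|}\|\dot\mu_v\|_1^*$, which is at most 2. Subtracting the recursions of the two models gives

$$\int\dot\mu_{vd}\chi=\int\dot\mu_v\,\omega_dS\chi+\int\tilde\mu_v\,\omega_d(S-\tilde S)\chi . \tag{13}$$

For $\|\psi\|_1\le1$, Lemma 6 and (13) yield

$$\int\dot\mu_v\psi=\sum_{d<D}\int\dot\mu_{vd}\chi_d+\int\dot\mu_v\psi_*-\sum_{d<D}\int\tilde\mu_v\,\omega_d(S-\tilde S)\chi_d .$$

By Lemma 4(d) and (12), the first two terms are bounded by $CC_0^{|v|}(\tau X+C_\tau\eta)$, where $C$ does not depend on $\tau$. By (11) and $Y_q\le Y_\lambda$, the third is bounded by $CC_0^{|v|}(Y_\lambda+\delta^2)$. Taking $\tau$ small gives

$$X\le C(Y_\lambda+E). \tag{14}$$

*Step 3: Separating $A$ from $B$.* Put $\nu_d=(\tilde\rho\circ h)\,h'e^{idh}$ for $0\le d<2D$. Given $\Psi_1,\Psi_2$ of period $2\pi D$, we seek $2\pi$-periodic $\chi_d$ with

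$$\sum_d\nu_d\chi_d=\Psi_1,\qquad\sum_d\nu_d'\chi_d=\Psi_2 .$$

Both $\nu_0$ and $h'$ are regular and bounded below. These equations therefore prescribe the value and derivative of the polynomial $\sum_d\chi_d(z)\zeta^d$ at the $D$ nodes of Lemma 6. Hermite interpolation gives a unique solution. It is periodic as before, and $\|\chi_d\|_1\le C(\|\Psi_1\|_1+\|\Psi_2\|_1)$.

Insert these $\chi_d$ into (13) with $v=\emptyset$, apply (11), and sum over $d$. This gives

$$Y_1\le C\big(X+\|\dot\rho\|_\infty+Y_q+\delta^2\big). \tag{15}$$

By stationarity,

$$\dot\rho(x')=\int\dot\rho\,P(\cdot,x')+\int\tilde\rho\,(P-\tilde P)(\cdot,x').$$

The function $P(\cdot,x')$ is regular, uniformly in $x'$. Up to $O(\delta^2)$, the difference $P-\tilde P$ is a combination of $\dot f$ and $\dot g$ with regular coefficients. Thus $\|\dot\rho\|_\infty\le C(W_{q^3}+\delta^2)$.

Likewise, $\bar G$ and each Fourier coefficient of $A$ or $B$ are integrals of $\dot f$ and $\dot g$ against regular functions. Lemma 4(d) therefore gives $Y_q\le Y_\lambda\le\tau Y_1+C_\tau W_{q^3}$. Combining these bounds with (14) and (15), for small $\tau$, gives

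$$X+Y_1\le C(W_{q^3}+E).$$

Now $\|\dot\rho\|^*_{q^2}\le X$. By (10) and Lemma 4(c), also $\|\dot f\|^*_{q^2}+\|\dot g\|^*_{q^2}\le CY_1$. Hence

$$W_{q^2}\le C(W_{q^3}+E). \tag{16}$$

*Step 4: Removing the weaker norm.* Taylor's formula gives

$$\dot\rho^\circ=e^{if-g^2/2}\big[\dot\rho+\tilde\rho\,(i\dot f-g\dot g)\big]+O(\delta^2).$$

Put $V_t=\|\dot\rho\|_t^*+\|\dot\rho^\circ\|_t^*$. The identity shows that $V_t\le C(W_t+\delta^2)$. Solving it for $i\dot f-g\dot g$, and taking real and imaginary parts, shows that $W_t\le C(V_t+\delta^2)$.

By (6) and Lemma 4(d), $V_{q^3}\le\tau V_{q^2}+C_\tau\eta$. Therefore $W_{q^3}\le C\tau W_{q^2}+C_\tau E$. For small $\tau$, (16) now gives $W_{q^2}\le CE$.

*Step 5: Interpolation.* Completing the square in the definition of the norm gives, for $j\neq0$,

$$\|\omega_j\|_{q^2}\le C\exp\Big(\frac{\log^2(q^2|j|)}{2\log q}\Big).$$

The $j$th Fourier coefficients of $\dot f$ and $\dot g$ are bounded by $CE\|\omega_j\|_{q^2}$, and also by (4). For $j\ne0$, they are therefore at most

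$$CE^\kappa\exp\Big(\kappa\,\frac{\log^2(q^2|j|)}{2\log q}-(1-\kappa)\frac{\log^2|j|}{2\log p_1}\Big).$$

This is summable when $\kappa<\log q/\log(qp_1)$, which holds if $q$ and $p_1$ are chosen close enough to $b$ and $p$. The zero modes are $O(E)$. Thus $\delta\le C(\eta+\delta^2)^\kappa$. Since $2\kappa>1$ and $\delta$ is small, we conclude that $\delta\le C\eta^\kappa$. ∎

### Derivation of the lower bounds

We use Le Cam's two-point bound [12]. If two models at loss distance $\delta$ generate data laws within $1/2$ in total variation, the minimax risk is at least $\delta/4$. Our profiles are

$$g_\epsilon(x)=1+\epsilon\cos(jx),\qquad|\epsilon|\le\epsilon_j:=\tfrac12\exp\Big(-\frac{\log^2j}{2\log p}\Big).$$

They satisfy (2), since $\epsilon_jj^r\le\frac12p^{r^2/2}$. The constants below are uniform in $j$ and in $|\epsilon|\le1/2$.

#### Noisy states alone

Let $f(x)=bx$. Replace $g_\epsilon$ by $g_{-\epsilon}$ at one time $k$. Given the history through $x_{k-1}$ and $y_{k-1}$, the state $x_k$ has a density $\varrho$ that is uniform or wrapped Gaussian. The conditional density of $(y_k,x_{k+1})$ at $(y,x')$ is $\int H(x,jx+\phi_0)\,dx$, where

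$$H(x,\phi)=\varrho(x)\,\Phi_\sigma(y-x)\,\Phi_{1+\epsilon\cos\phi}(x'-bx),$$

and $\phi_0$ equals $0$ or $\pi$ according to the profile.

By (3), the Fourier coefficients of $H$ in its first argument satisfy $|H_n(\phi)|\le Ce^{-cn^2}$. The integral $\int H_n(jx+\phi_0)e^{inx}dx$ vanishes unless $j$ divides $n$. For $n=0$, it does not depend on $\phi_0$. The two conditional densities thus differ by at most $Ce^{-cj^2}$.

Later observations depend on the past only through $x_{k+1}$. Making the replacement at each time in turn bounds the total variation distance by $CNe^{-cj^2}$. Take $j=\lceil C_1\sqrt{\log N}\rceil$ with $C_1$ large, and $\epsilon=\epsilon_j$. This proves the lower bound on $\mathcal R_N$.

For Corollary 2, take instead $\epsilon=\frac12\exp(-aj^{1/a})$. This is admissible because $r!\ge u^re^{-u}$ with $u=j^{1/a}$. ∎

#### Reduction to short records

For the remaining bounds we may assume exact signs, since corrupted readings can be simulated from them. Put $o_k=(y_k,s_k)$ and $\ell_k(x)=\Phi_\sigma(y_k-x)$. The joint transition density of the sign and the next state is

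$$P_\epsilon^s(x,x')=\sum_{\substack{u\equiv x'-f(x)\ (\mathrm{mod}\ 2\pi)\\ su>0}}\varphi_{g_\epsilon(x)}(u).$$

Both $P_\epsilon^s$ and $\ell_k$ lie between positive constants. The density of a record of length $n$ is

$$L_\epsilon(o_{1:n})=\frac1{2\pi}\int\prod_{k=1}^n\ell_k(x_k)P^{s_k}_\epsilon(x_k,x_{k+1})\,dx_1\cdots dx_{n+1}.$$

**Lemma 8.** *Let $m=\lceil C_2\log N\rceil$, with $C_2$ large. Suppose that $|\log L_\epsilon-\log L_{\epsilon'}|\le\Gamma\le1$ on all records of length at most $m$. Then the Kullback–Leibler divergence between the two laws of $o_{1:N}$ is at most $C(N\Gamma^2+1/N)$.*

**Proof.** We use the usual forgetting argument for filters [13]. Given $o_{1:n-1}$, the states form a Markov chain. Its transition densities are proportional to $P^{s_k}_\epsilon(x,x')$ times a function of $x'$ that depends only on later observations. Each transition therefore dominates a fixed fraction of a probability measure independent of $x$, and so contracts total variation by a fixed factor.

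For $n>m$, the conditional density of $o_n$ given its past is consequently within $1/N$ of

$$L_\epsilon(o_{n-m+1:n})/L_\epsilon(o_{n-m+1:n-1}).$$

For $n\le m$, it equals the corresponding ratio for the full record. These conditional densities lie between positive constants, and they differ between the models by at most $C(\Gamma+1/N)$. Apply the chain rule, bounding each conditional divergence by the chi-square divergence. ∎

#### Signs with expansion

Let $f(x)=bx$, and consider a record of length $n\le m$. The first two derivatives of $\log P^s_\epsilon$ in $\epsilon$ are bounded, so

$$|\partial_\epsilon^2\log L_\epsilon|\le Cm^2. \tag{17}$$

To bound the first derivative at zero, define

$$P^s\psi(x)=\int_0^\infty\psi(bx+su)\varphi(u)\,du,\qquad Q^s\psi(x)=\int_0^\infty\psi(bx+su)\varphi''(u)\,du .$$

The adjoint of $P^s$ is

$$P^{s*}\psi(x)=\frac1b\sum_{l<b}\int_0^\infty\psi\Big(\frac{x+2\pi l-su}{b}\Big)\varphi(u)\,du .$$

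Set $u_1=v_{n+1}=\ell_{n+1}=1$. Define $u_{k+1}\propto P^{s_k*}(\ell_ku_k)$ and $v_k\propto P^{s_k}(\ell_{k+1}v_{k+1})$, each normalized to have supremum one. The kernel bounds give $c\le u_k,v_k\le1$, and the normalizing factors lie between positive constants. Since $\partial_v\varphi_v=\varphi''$ at $v=1$,

$$\partial_\epsilon\log L_\epsilon\big|_{\epsilon=0}=\sum_{k=1}^n\frac{\int\cos(jx)\,u_k\ell_k\,Q^{s_k}(\ell_{k+1}v_{k+1})\,dx}{\int u_k\ell_k\,P^{s_k}(\ell_{k+1}v_{k+1})\,dx}. \tag{18}$$

The denominators are bounded below. One integration by parts in $u$ shows that each operator $T\in\{P^s,Q^s,P^{s*}\}$ satisfies

$$\|(T\psi)^{(r)}\|_\infty\le Cb^r\|\psi^{(r-1)}\|_\infty,\qquad r\ge1.$$

We claim that, for a large constant $C_3$, all $u_k$ and $v_k$ have $r$th derivatives bounded by $B_r=C_3^r\,r!\,b^{r^2/2}$. By (3), $\|\ell_k^{(r)}\|_\infty\le C^{r+1}r!$. If $\psi$ obeys the bounds $B_r$ and $C_3\ge2C$, the Leibniz formula gives $\|(\ell_k\psi)^{(r)}\|_\infty\le2CB_r$. The next function in either recursion then has $r$th derivative at most $C'b^rB_{r-1}$, with $C'$ independent of $C_3$. This is at most $B_r$ once $C_3\ge C'\sqrt b$, which proves the claim by induction.

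Integrating by parts $r$ times bounds each numerator in (18) by $C^{r+1}r!\,b^{r^2/2}j^{-r}$. Choose $r=\lfloor\log j/\log b\rfloor$. With (17), this gives, as $j\to\infty$,

$$|\log L_\epsilon-\log L_0|\le m|\epsilon|\exp\Big(-(1-o(1))\frac{\log^2j}{2\log b}\Big)+Cm^2\epsilon^2 .$$

Fix $\kappa>\kappa_*$. Let $j$ be the least integer with $\epsilon_j\le N^{-\kappa/2}$, and take $\epsilon=\epsilon_j=N^{-\kappa/2+o(1)}$. The last bound becomes

$$N^{-\kappa/(2\kappa_*)+o(1)}+N^{-\kappa+o(1)}=o(N^{-1/2}),$$

because $\kappa>\kappa_*>1/2$. By Lemma 8 and Pinsker's inequality, the total variation distance between the two data laws tends to zero. Hence $\mathcal R_N^{\rm s}\ge N^{-\kappa/2+o(1)}$. Letting $\kappa\downarrow\kappa_*$ completes the proof of Theorem 1. ∎

#### Signs without expansion

Let $f(x)=x+\Omega$, and again consider a record of length $n\le m$. Parametrize a path by $x=x_1$ and by the real increments $z_k=g(x_k)w_k$. Then $x_k=x+c_k$, where $c_k=\sum_{l<k}(\Omega+z_l)$, and

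$$L_{\pm\epsilon}=\frac1{2\pi}\int_{\{s_kz_k>0\ \forall k\}}\int_0^{2\pi}\Lambda(x)\,H(jx+\phi_0)\,dx\,dz .$$

Here $\phi_0$ equals $0$ or $\pi$, and

$$\Lambda(x)=\prod_k\ell_k(x+c_k),\qquad H(\phi)=\prod_k\varphi_{1+\epsilon\cos(\phi+jc_k)}(z_k).$$

By (3), $|\hat\Lambda(l)|\le C^me^{-|l|}$. Also $\int\sup_\phi H\,dz\le C^m$. Only frequencies of $\Lambda$ in $j\mathbb Z$ contribute, and the contribution of frequency zero does not depend on $\phi_0$. Thus

$$|L_\epsilon-L_{-\epsilon}|\le C^me^{-j},\qquad\text{while}\qquad L_{\pm\epsilon}\ge C^{-m}.$$

For $j=\lceil C_4\log N\rceil$ with $C_4$ large, Lemma 8 applies with $\Gamma=1/N$. Taking $\epsilon=\epsilon_j$ proves Proposition 3. ∎
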